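\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wl}{w_{\mathrm{lin}}}

\begin{document}

\title{Linear Codes for Three-terminal Erasure Source-Broadcast with Feedback: Exact Latency Outside a High-Erasure Regime, and a Nonlinear Improvement on Some Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary source is sent to three receivers over independent erasure channels, and every terminal learns of all erasures through causal feedback. Each receiver must recover a prescribed fraction of the source. We ask how many channel uses per source symbol this takes when the three demands are arbitrary.

We give a closed-form latency that linear codes achieve on every such channel. It is the larger of the point-to-point bound and one affine function of the demands. We prove that no linear code does better whenever some receiver has erasure rate at most $1/\sqrt2$, and also whenever the weakest receiver is sufficiently weak.

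We then show that linear codes are not always optimal. On certain channels with high erasure rates, there are demands for which a nonlinear code attains the point-to-point bound and no linear code does.
\end{abstract}

\section{Introduction}

This paper takes up the three-user erasure source-broadcast problem of Tan, Mahdaviani and Khisti~\cite{TMK3}. User $i$ has erasure rate $\epsilon_i$ and wants any fraction $r_i$ of the source symbols. The latency, in channel uses per source symbol, is at least the point-to-point bound $w^+=\max_i r_i/(1-\epsilon_i)$. With two users and feedback, this bound is always attained~\cite{TMK2}. For three users, \cite{TMK3} designs several linear network coding schemes and finds sufficient conditions for them to attain $w^+$. It does not say what the best such scheme achieves when those conditions fail, or whether anything is lost by coding linearly.

We answer the first question for a large class of channels, and the second in the affirmative. Number the users so that $\epsilon_1\le\epsilon_2\le\epsilon_3$, and let
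\begin{equation}\label{eq:wo}
w^\circ=\frac12\left(\frac{r_1}{1-\epsilon_1\epsilon_3}+\frac{r_2}{1-\epsilon_2\epsilon_3}+\frac{r_3}{1-\epsilon_3}-\frac1{1-\epsilon_1\epsilon_2\epsilon_3}\right).
\end{equation}
For independent erasures, linear codes always achieve $\max\{w^+,w^\circ\}$ (Theorem~\ref{thm:ach}). This is the exact minimum latency of linear codes, for all demands, provided that
\begin{equation}\label{eq:cond}
\text{(i)}\ \ \epsilon_1^2\epsilon_3\le\tfrac12
\qquad\text{or}\qquad
\text{(ii)}\ \ \epsilon_1\epsilon_2(1-\epsilon_3)\le(1-\epsilon_1)(1-\epsilon_2)
\end{equation}
(Theorem~\ref{thm:conv}). Condition (i) holds unless all three links erase more than $70\%$ of their inputs. Finally, on some channels satisfying (ii), a nonlinear code has strictly smaller latency than every linear code (Theorem~\ref{thm:nonlin}).

The usual converse technique for erasure broadcast with feedback gives one user the outputs of another, so that the channel becomes degraded. For three independent messages it yields the capacity region, and linear codes are optimal~\cite{Wang,GGT}. We use the same enhancement, but it is not enough here. The symbols that the weakest user recovers are not fixed in advance. They can be selected after the erasures are seen, from among all the partially solved systems of equations that this user has collected, such as the chains of~\cite{TMK3}. We follow these systems through time with a decomposition of the principal-partition type~\cite{Fujishige}. We then bound their total value by a supermartingale built on a random labelling of the source symbols.

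Our linear scheme combines the two queues of~\cite{TMK2} with a common message that is superposed on the next block and decoded backwards. Sending update information in this way is due to Shayevitz and Wigger~\cite{SW}, and random linear combinations were superposed on retransmissions in~\cite{TMK2}.

Nonlinear codes are known to outperform linear ones in specially constructed networks~\cite{DFZ}. The closest precedent for our third result is the work of Roozbehani and Polyanskiy~\cite{RP}, whose majority codes improve the bit error rate over erasure channels without feedback. Our decoders may never guess, so we need a different construction. It maps a source bit to a sparse vector, each of whose ones reveals that bit, while the positions of the ones carry other data.

\section{System Model}

We use the model of~\cite{TMK3}. Write $\F$ for the binary field and $[N]=\{1,\dots,N\}$. Logarithms are to base two. The source $S^N$ is uniform on $\F^N$. In slot $t$ the transmitter sends a bit $X(t)$, which reaches a random set $R_t\subseteq\{1,2,3\}$ of users. User $i$ observes $Y_i(t)=X(t)$ if $i\in R_t$, and $Y_i(t)=\star$ otherwise. The events $\{i\notin R_t\}$ have probabilities $\epsilon_i$ and are independent of each other and of the source. We assume $0<\epsilon_1\le\epsilon_2\le\epsilon_3<1$.

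A set $I$ of users \emph{hears} slot $t$ if $R_t\cap I\neq\varnothing$. This has probability $p_I=1-\prod_{i\in I}\epsilon_i$, which we abbreviate as $p_1$, $p_{13}$, $p_{123}$ and so on.

\begin{definition}
An $(N,W,d_1,d_2,d_3)$ code consists of encoding functions $X(t)=f_t(S^N,R^{t-1})$, $t\in[W]$, and three decoders. Decoder $i$ maps $(Y_i^W,R^W)$ to a sequence $\hat S_i^N$ such that $\hat S_i(j)\in\{S(j),\star\}$ always, and the expected number of $\star$'s is at most $Nd_i$. The code is \emph{linear} if every $f_t(\cdot,R^{t-1})$ is linear over $\F$.
\end{definition}

A linear code may thus use the feedback in any way and may have any decoders.

\begin{definition}
Latency $w$ is $(d_1,d_2,d_3)$-\emph{achievable} if, for every $\eta>0$ and all large $N$, there is an $(N,W,d_1+\eta,d_2+\eta,d_3+\eta)$ code with $W\le(w+\eta)N$. The least latency achievable with linear codes is denoted $\wl$.
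\end{definition}

The slack in $W$, which is absent in~\cite{TMK3}, can be removed by leaving a small fraction of the source unsent. Throughout, $r_i=1-d_i\in[0,1]$ and
\begin{equation}\label{eq:Lambda}
\Lambda(r_1,r_2)=\frac{r_1}{p_{13}}+\frac{r_2}{p_{23}}-\frac1{p_{123}},
\qquad\text{so that}\qquad
2w^\circ=\frac{r_3}{p_3}+\Lambda(r_1,r_2).
\end{equation}
By the point-to-point source-channel separation theorem, every achievable latency is at least $w^+=\max_i r_i/p_i$.

\subsection{Organization of Paper}

Section~\ref{sec:coding} describes the codes. Section~\ref{sec:analysis} analyzes them and proves the converse for linear codes. Section~\ref{sec:num} gives numerical examples. The supporting lemmas are proved in the appendices.

\section{Coding for Three Users}\label{sec:coding}

Each of our schemes has two layers. A base code decides what each user should come to know, and an outer layer, which is the same for all base codes, delivers it.

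\subsection{Base Codes and the Common Message}

A \emph{base code} on $n$ source bits and $m$ slots consists of encoding functions as above and a \emph{common message} $C=c(S^n,R^m)$, which is a binary string of fixed length. It is linear if the channel inputs and $C$ are linear in $S^n$ for each $R^m$. Its \emph{profile} consists of the seven numbers
\[
\ell=\frac mn,\qquad k_i=\frac1nH(Y_i^m,C\mid R^m),\qquad a_i,\qquad i\in\{1,2,3\},
\]
where $a_i$ is the expected fraction of source bits whose values are determined by $(Y_i^m,C,R^m)$.

Let $\mathcal P$ be the closure of the set of all profiles, and $\mathcal P_{\mathrm{lin}}$ the closure of the set of profiles of linear base codes. Both sets are convex, because base codes can be run one after another on disjoint parts of the source. The next lemma, proved in Appendix~\ref{app:common}, says that $C$ can be delivered in whatever capacity each user has to spare.

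\begin{lemma}\label{lem:common}
If a point of $\mathcal P$ satisfies $\ell\le w$, $k_i\le p_iw$ and $a_i\ge r_i$ for all $i$, then $w$ is $(d_1,d_2,d_3)$-achievable. If the point lies in $\mathcal P_{\mathrm{lin}}$, then $\wl\le w$.
\end{lemma}

In describing base codes we let $n\to\infty$. Sizes of sets and lengths of phases are then given by the law of large numbers, up to $o(n)$ terms that we omit. A phase of random length is cut off slightly above its mean.

\subsection{A Linear Queue-Based Code}\label{sec:queue}

Fix $r_1,r_2,\nu\in[0,1]$, put $u_i=r_i/p_{i3}$ for $i\in\{1,2\}$ and $u_0=\nu/p_{123}$, and assume
\begin{equation}\label{eq:param}
r_i\le\nu,\qquad u_0\le u_i,\qquad i\in\{1,2\}.
\end{equation}
\begin{enumerate}
\item In slots $t\le u_0n$, send the source bits in order, repeating each until some user hears it. A bit heard by user 2 alone joins queue $Q_1$. A bit heard by user 1 alone joins $Q_2$.
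\item In slots $u_0n<t\le\max\{u_1,u_2\}n$, call $Q_i$ active if $t\le u_in$, and send the sum of the heads of the active queues. Remove the head of an active $Q_i$ when $\{i,3\}$ hears the slot.
\end{enumerate}
An empty queue or an exhausted source contributes zero. The common message consists of everything that user 3 has heard, together with some source bits that we choose in Section~\ref{sec:an-lin}.

\subsection{A Nonlinear Code}\label{sec:nonlin}

Here $p_1=p_2=p$, and users 1 and 2 want the whole source. To \emph{deliver} a bit means to repeat it until $\{1,2\}$ hears it. Each of these two users then has the bit with probability $\beta=p/p_{12}=1/(2-p)$.

Fix integers $q,s$ and a map $\phi$ from $\F^s$ to the vectors of weight three in $\F^q$. For a uniform bit $S$ and an independent uniform seed $\xi\in\F^s$, let $E=S\cdot\phi(\xi)$. Let $T\subseteq[q]$ contain each index independently with probability $\beta$, and define
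\begin{equation}\label{eq:Delta}
\Delta=\beta\sum_{j=1}^qH(E_j)-H(E_T\mid T).
\end{equation}
Choose $\kappa>0$ with $\kappa s<(1-\kappa)(1-\beta)$. Call $\kappa n$ of the source bits \emph{special} and the others \emph{ordinary}.
\begin{enumerate}
\item Deliver every ordinary bit. Pair the bits heard by user 1 but not user 2 with those heard by user 2 but not user 1. There are $(1-\kappa)(1-\beta)n$ pairs. Use the sums of disjoint groups of $s$ pairs as seeds, one seed for each special bit.
\item For each special bit $S$ with seed $\xi$, deliver the $q$ bits of $S\cdot\phi(\xi)$.
\item Send random linear combinations of the whole source for slightly more than
\[
n\bigl[1-(1-\kappa)\beta-\kappa H(E_T\mid T)\bigr]/p
\]
slots.
\end{enumerate}
The common message is empty. If user 3 hears a one in the second phase, it learns the corresponding special bit with certainty.

\section{Analysis}\label{sec:analysis}

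We first find the latency of the linear scheme and prove the matching converse under~\eqref{eq:cond}. We then show that the nonlinear code violates this converse.

\subsection{Analysis of the Code of Section~\ref{sec:queue}}\label{sec:an-lin}

\begin{lemma}\label{lem:queue}
Assume~\eqref{eq:param}, and let $\bar u=\max\{u_1,u_2\}$ and $\Lambda_\nu=u_1+u_2-u_0$. Then $p_3\Lambda_\nu\le r_1+r_2-\nu$. The set $\mathcal P_{\mathrm{lin}}$ contains every point with $\ell=\bar u$, with $k_i=a_i=r_i$ for $i\in\{1,2\}$, and with either
\begin{enumerate}
\item[(a)] $k_3=p_3v$ and $a_3=p_3(2v-\Lambda_\nu)$, where $\bar u\le v\le\Lambda_\nu$; or
\item[(b)] $k_3=a_3\in[p_3\Lambda_\nu,\;r_1+r_2-\nu]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We normalize all counts by $n$. The first phase sends $\nu$ bits and leaves $\nu-p_{i3}u_0$ of them in $Q_i$. The second phase removes $r_i-p_{i3}u_0$ bits from $Q_i$, which is possible by~\eqref{eq:param}. User $i$ knows the contents of the other queue. Hence the slots heard by $\{i,3\}$ are equivalent to a set $T_i$ of $r_i$ source bits. We have $|T_1\cup T_2|=\nu$, so $|T_1\cap T_2|=r_1+r_2-\nu$.

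User 3 hears $p_3(\Lambda_\nu-\bar u)$ sums of two bits and $p_3(2\bar u-\Lambda_\nu)$ single bits. The $p_3\Lambda_\nu$ bits involved are distinct and lie in $T_1\cap T_2$, which proves the stated inequality. Adding bits of $T_1\cap T_2$ to $C$ changes nothing for users 1 and 2. For (a), add one bit from each of $p_3(v-\bar u)$ sums heard by user 3. For (b), do this for all of the sums and then add further bits of $T_1\cap T_2$.
\end{proof}

\begin{theorem}\label{thm:ach}
For all erasure rates and all demands, $\wl\le\max\{w^+,w^\circ\}$.
\end{theorem}

\begin{proof}
Let $w=\max\{w^+,w^\circ\}$ and $\bar r_i=\min\{1,p_iw\}\ge r_i$. We are free to raise $r_i$ as far as $\bar r_i$, and $u_1,u_2\le w$ remains true when we do. We exhibit a point of $\mathcal P_{\mathrm{lin}}$ to which Lemma~\ref{lem:common} applies.

\emph{Case 1: $\Lambda(\bar r_1,\bar r_2)\ge w$.} By~\eqref{eq:Lambda}, $r_3\le p_3(2w-\Lambda(r_1,r_2))$. If $\Lambda(r_1,r_2)<w$, raise $r_1$ and $r_2$ until $\Lambda(r_1,r_2)=w$. The bound on $r_3$ still holds, because $r_3\le p_3w$. Now $\Lambda(r_1,r_2)\ge w\ge\bar u$, which forces $u_1,u_2\ge1/p_{123}$. Use Lemma~\ref{lem:queue}(a) with $\nu=1$ and $v=w$.

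In the remaining cases we set $r_i=\bar r_i$ for all $i$. Then $r_1\ge r_2\ge r_3$ and $\Lambda(r_1,r_2)<w$.

\emph{Case 2: $p_{123}u_2\ge r_1$.} Let
\[
\nu=\min\{1,\;p_{123}u_1,\;p_{123}u_2,\;r_1+r_2-r_3\}.
\]
Each term is at least $r_1$, so~\eqref{eq:param} holds. We claim that $p_3\Lambda_\nu\le r_3$. If $\nu$ equals the last term, this is the inequality in Lemma~\ref{lem:queue}. Otherwise $r_3<1$, so $r_3=p_3w$, and $\Lambda_\nu$ is one of $\Lambda(r_1,r_2)$, $u_2$ and $u_1$. Each of these is at most $w$. Since also $r_3\le r_1+r_2-\nu$, we can use Lemma~\ref{lem:queue}(b) with $k_3=r_3$.

\emph{Case 3: $p_{123}u_2<r_1$.} Then $r_2<1$, so $r_j=p_jw$ for $j\in\{2,3\}$. We use a simpler base code. Repeat each of $r_1n$ bits until user 1 hears it, so that $\ell=r_1/p_1\le w$. The sets $T_2$ and $T_3$ of bits heard by users 2 and 3 have normalized sizes
\[
|T_j|=\frac{r_1p_j}{p_{1j}}\le r_j,\qquad |T_2\cup T_3|=\frac{r_1p_{23}}{p_{123}}>r_2\ge r_3 .
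\]
Let $C$ consist of $r_2-|T_2|$ bits of $T_3\setminus T_2$ and $r_3-|T_3|$ bits of $T_2\setminus T_3$. Then $k_i=a_i=r_i$ for all $i$.
\end{proof}

\subsection{A Converse for Linear Codes}\label{sec:conv}

For $i\in\{1,2\}$, let
\[
\theta_i=\frac{p_3}{p_{i3}},\qquad \alpha_i=\frac{p_{i3}}{p_{123}},\qquad \pi=\frac{p_3}{p_{123}}=\theta_i\alpha_i .
\]
The argument rests on four lemmas, which are proved in Appendix~\ref{app:conv}.

\subsubsection{Cores and components}
Let $\Omega$ be a finite set of coordinates. For $K\subseteq\Omega$, let $\F^K$ be the span of the unit vectors $e_j$, $j\in K$. For a subspace $V\subseteq\F^\Omega$, define
\[
\rho_V(K)=\dim(V+\F^K)-\dim V,\qquad F_V(K)=|K|-2\rho_V(K),\qquad \delta(V)=\max_KF_V(K).
\]
A user who knows the equations $V$ needs $\rho_V(K)$ more of them to decode $K$. Thus $F_V(K)$ is the profit from decoding $K$ when an equation costs two symbols, which is the exchange rate in Lemma~\ref{lem:queue}(a).

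\begin{lemma}\label{lem:core}
The function $F_V$ has a maximizer $B=B(V)$, called the \emph{core}, that contains every other maximizer. The set $\Omega\setminus B$ is partitioned into \emph{components} with the following properties.
\begin{enumerate}
\item[(a)] $F_V(B\cup P)=\delta(V)-1$ for every component $P$. Every $K\not\subseteq B$ with $F_V(K)=\delta(V)-1$ lies in $B\cup P$ for some component $P$.
\item[(b)] If $V\subseteq V'$, then $B(V)\subseteq B(V')$, and each component of $V$ lies in $B(V')$ or in a single component of $V'$.
\end{enumerate}
\end{lemma}

\subsubsection{Padding}
Fix a linear $(N,W,d_1,d_2,d_3)$ code, and let $x_t\in\F^{[N]}$ be the coefficient vector of $X(t)$. Let $\mathcal L_{I,t}$ be the span of the $x_s$, $s\le t$, heard by $I$. We add dummy coordinates $D_i=\{(i,t):t\in[W]\}$ for $i\in\{1,2\}$, and think of $D_i$ as known to user $i$. Put $\Omega=[N]\cup D_1\cup D_2$.

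We define vectors $y_t\in\F^\Omega$ recursively. Let $V_t$ be the span of the $y_s$, $s\le t$, heard by user 3, and let $B_t=B(V_t)$. Let $U_{i,t}$ be the span of $\F^{D_i}$ and the $y_s$, $s\le t$, heard by $\{i,3\}$. Slot $t$ is \emph{stale for $i$} if
\[
x_t\in\mathcal L_{\{i,3\},t-1}+\F^{B_{t-1}\cap[N]} .
\]
To obtain $y_t$ from $x_t$, add $e_{(2,t)}$ if the slot is stale for 1, and add $e_{(1,t)}$ if it is stale for 2. Note that $y_t$ is a function of $R^{t-1}$. At the final time we write
\[
B=B_W,\qquad\delta=\delta(V_W),\qquad\rho=\rho_{V_W}(B),\qquad\rho_i=\rho_{U_{i,W}}(B).
\]

\begin{lemma}\label{lem:pad}
For every $t$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:new}
y_t\notin U_{i,t-1}+\F^{B_{t-1}} .
\end{equation}
Moreover,
\begin{equation}\label{eq:pad}
\E[\delta+\theta_1\rho_1+\theta_2\rho_2]\ge(r_3+\theta_1r_1+\theta_2r_2)N-2p_3W .
\end{equation}
\end{lemma}

\subsubsection{Labels}
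Slot $t$ is \emph{critical} if $y_t\in V_{t-1}+\F^{B_{t-1}\cup P}$ for some component $P$ of $V_{t-1}$. We select one such $P$ by a fixed rule. Initially the coordinates in $D_i$ carry the label $\{i\}$, and the source coordinates are unlabelled. In a critical slot we take the first unlabelled coordinate of $P$ and give it the label $R_t$, unless $R_t=\varnothing$. If $P$ has no unlabelled coordinate, we call the slot \emph{surplus}. At the final time, let
\begin{itemize}
\item $h$ be the number of coordinates whose label contains 3;
\item $m_i$ be the number of coordinates in $B$ whose label contains $i$ but not 3;
\item $b$ be the number of unlabelled coordinates in $B$;
\item $g$ be the number of surplus slots heard by user 3;
\item $g'$ be the number of surplus slots heard by $\{1,2\}$ but not by user 3.
\end{itemize}
Whether slot $t$ is surplus depends only on $R^{t-1}$. Hence
\begin{equation}\label{eq:gg}
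(1-\pi)\,\E g=\pi\,\E g' .
\end{equation}

\begin{lemma}\label{lem:count}
Every coordinate whose label contains 3 lies in $B$, and $\delta=h+g$. The numbers $s_i=\rho-\rho_i-m_i$ are nonnegative, and $s_1+s_2\ge g'$.
\end{lemma}

\begin{lemma}\label{lem:mart}
For $i\in\{1,2\}$, we have $\E[h+m_i+\alpha_ib-\rho+\theta_i\rho_i]\le\pi N$.
\end{lemma}

A weighted average of the two inequalities in Lemma~\ref{lem:mart} now gives the converse.

\begin{theorem}\label{thm:conv}
If the erasure rates satisfy (i) or (ii) of~\eqref{eq:cond}, then $\wl=\max\{w^+,w^\circ\}$ for all demands. In particular, this holds whenever $\epsilon_1\le1/\sqrt2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ach} and the bound $\wl\ge w^+$, it is enough to show that $\wl\ge w^\circ$. Assume first that (ii) holds. Put
\[
\gamma_i=\frac{1-\theta_i}{2-\theta_1-\theta_2},\qquad \alpha=\gamma_1\alpha_1+\gamma_2\alpha_2,\qquad c_i=\alpha-\gamma_i .
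\]
For either value of $i$, direct substitution gives
\[
\frac{1-\alpha}{(1-\gamma_i)(1-\theta_i)}=\frac{1-\alpha_1}{1-\theta_2}+\frac{1-\alpha_2}{1-\theta_1}=\frac{\epsilon_1p_{23}+\epsilon_2p_{13}}{p_{123}} ,
\]
and (ii) says precisely that the right side is at most one. Since $c_i=(1-\gamma_i)-(1-\alpha)$, it follows that
\begin{equation}\label{eq:c}
c_i\ge(1-\gamma_i)\theta_i\ge\frac{\theta_i}{1-\theta_i}(1-\alpha)\ge\frac{\pi}{1-\pi}(1-\alpha).
\end{equation}

We have $|B|=2\rho+\delta$, so Lemma~\ref{lem:count} gives $b\ge2\rho+g-m_1-m_2$. Using $c_1+c_2=2\alpha-1$, we obtain
\begin{align*}
\sum_{i=1}^2\gamma_i(h+m_i+\alpha_ib-\rho+\theta_i\rho_i)
&\ge h+\alpha g+\sum_ic_i(\rho-m_i)+\sum_i\gamma_i\theta_i\rho_i\\
&=\delta-(1-\alpha)g+\sum_ic_is_i+\sum_i(c_i+\gamma_i\theta_i)\rho_i\\
&\ge\delta+\sum_i\theta_i\rho_i+(1-\alpha)\Bigl(\frac{\pi}{1-\pi}g'-g\Bigr).
\end{align*}
The last step uses~\eqref{eq:c} and Lemma~\ref{lem:count}. The final term has mean zero by~\eqref{eq:gg}. Lemma~\ref{lem:mart} therefore gives $\E[\delta+\theta_1\rho_1+\theta_2\rho_2]\le\pi N$. We substitute this into~\eqref{eq:pad} and divide by $2p_3N$ to get $W/N\ge w^\circ$. As $w^\circ$ is continuous in the demands, $\wl\ge w^\circ$.

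Now assume (i). There is nothing to prove unless $w^\circ>w^+$, and we show that (ii) holds in that case. Since $r_3/p_3\le w^+$, we have $\Lambda(r_1,r_2)>w^+$. Using $r_1\le1$, $r_2\le p_2w^+$ and $w^+\ge r_1/p_1$, we get
\[
r_1\Bigl(\frac1{p_{13}}-\frac1{p_{123}}\Bigr)>w^+\Bigl(1-\frac{p_2}{p_{23}}\Bigr)\ge\frac{r_1}{p_1}\cdot\frac{\epsilon_2p_3}{p_{23}} .
\]
Because $p_{123}-p_{13}=\epsilon_1\epsilon_3p_2$, this rearranges to the first inequality in
\[
\epsilon_1\epsilon_2p_3<p_1p_2\,\frac{\epsilon_1^2\epsilon_3\,p_{23}}{p_{13}\,p_{123}}\le p_1p_2\,\frac{\epsilon_1^2\epsilon_3}{1-\epsilon_1^2\epsilon_3}\le p_1p_2 .
\]
The second holds because $p_{23}/p_{123}$ decreases in $\epsilon_2$ and $\epsilon_2\ge\epsilon_1$. The third is (i).
\end{proof}

\subsection{Analysis of the Code of Section~\ref{sec:nonlin}}

We first choose the map $\phi$.

\begin{lemma}\label{lem:phi}
If $p=0.01$, or if $p$ is sufficiently small, then there are $q$, $s$ and $\phi$ with $\Delta<\beta/4$.
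\end{lemma}

\begin{proof}
For fixed $q$ and large $s$, the law of $\phi(\xi)$ can be made arbitrarily close to uniform on the vectors of weight three. By continuity we may take it to be uniform. The weight $\omega$ of $E_T$ has the law $P$ that is the equal mixture of the point mass at zero and $\mathrm{Bin}(3,\beta)$. Its mean is $\mu=3\beta/2$. Given $T$ and $\omega$, the vector $E_T$ is uniform on $\binom{|T|}{\omega}$ patterns. As $q\to\infty$, the ratio $|T|/q$ concentrates exponentially at $\beta$, and the law of $\omega$ given $T$ tends to $P$ in probability. Thus
\begin{align*}
H(E_T\mid T)&=H(P)+\mu\log(\beta q)-\sum_{j=0}^3P_j\log j!+o(1),\\
\beta\sum_{j=1}^qH(E_j)&=\mu\log(\beta qe/\mu)+o(1),
\end{align*}
where the second line uses $\Pr(E_j=1)=3/(2q)$. Hence $\Delta$ tends to
\[
\mu\log e+\sum_{j=0}^3P_j\log\frac{j!\,P_j}{\mu^j},
\]
which is continuous in $\beta$. As $p\to0$ we have $\beta\to1/2$ and $P\to(9,3,3,1)/16$, and the expression becomes
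\[
\frac1{16}\log\frac{3^{13}e^{12}}{2^{36}}<\frac18 ,
\]
because $3^{13}e^{12}<2.6\times10^{11}<2^{38}$. For $p=0.01$ the expression equals $0.1217\ldots$, whereas $\beta/4=0.1256\ldots$.
\end{proof}

\begin{theorem}\label{thm:nonlin}
Let $\epsilon_1=\epsilon_2=1-p$, where $p=0.01$ or $p$ is sufficiently small. For all $\epsilon_3$ sufficiently close to one, $\Lambda(1,1)>1/p$, and the following holds. For every $w\in[1/p,\Lambda(1,1))$ there is a $d_3$ such that $w$ is $(0,0,d_3)$-achievable, whereas $\wl>w$ for the same demands. For $w=1/p$, the latency achieved is the point-to-point bound $w^+$.
\end{theorem}

\begin{proof}
Fix $\phi$ as in Lemma~\ref{lem:phi}, and then fix $\kappa$. Neither depends on $\epsilon_3$. Let $(\ell^*,k^*,a^*)\in\mathcal P$ be a limit point of the profiles of the code of Section~\ref{sec:nonlin}, as $n\to\infty$ and the excess length of each phase tends to zero.

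Consider user $i\in\{1,2\}$ and condition on the erasures. Each pair in the first phase contains one bit that this user has not heard. The seeds are therefore uniform, and independent of each other, of the special bits, and of the ordinary bits that the user has heard. By the law of large numbers, its observation in the first two phases has probability
\[
2^{-n[(1-\kappa)\beta+\kappa H(E_T\mid T)]+o(n)} .
\]
The number of source sequences consistent with the observation is $2^n$ times this probability. Each combination heard in the third phase eliminates a given wrong sequence with probability $1/2$. By the union bound, some choice of combinations leaves only the true sequence with probability tending to one. So $a_1^*=a_2^*=1$, and trivially $k_1^*,k_2^*\le1$.

For user 3, we have $H(Y_3^m\mid R^m)\le p_3\sum_tH(X(t)\mid R^{t-1})$. Delivering a bit takes $1/p_{12}=\beta/p$ slots on average. Adding up the three phases and using~\eqref{eq:Delta} gives
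\[
k_3^*\le\frac{p_3}{p}(1+\kappa\Delta).
\]
User 3 hears each delivered bit independently with probability $\pi=p_3/p_{123}$. Therefore
\[
a_3^*\ge(1-\kappa)\pi+\frac\kappa2\bigl(1-(1-\pi)^3\bigr).
\]
As $p_3\to0$, the resulting upper bound on $(2k_3^*-a_3^*)/p_3$ tends to
\[
\frac2p-\frac1{p_{12}}+\frac{2\kappa}{p}\Bigl(\Delta-\frac\beta4\Bigr),
\]
while $\Lambda(1,1)\to2/p-1/p_{12}>1/p$. So for all small $p_3$, condition (ii) holds, $\Lambda(1,1)>1/p$, and
\begin{equation}\label{eq:gain}
a_3^*>2k_3^*-p_3\Lambda(1,1).
\end{equation}

Now apply Lemma~\ref{lem:queue}(a) with $\nu=r_1=r_2=1$. For every $v\in[1/p_{13},\Lambda(1,1)]$, it gives a profile with $\ell=1/p_{13}$, $k_3=p_3v$ and $a_3=2k_3-p_3\Lambda(1,1)$. Our $w$ lies in the interior of this interval. We mix this profile with a small positive weight of $(\ell^*,k^*,a^*)$, choosing $v$ so that the mixture has $k_3=p_3w$. If the weight is small enough, the mixture has $\ell\le w$. It also has $k_1,k_2\le1\le pw$ and $a_1=a_2=1$, and by~\eqref{eq:gain} it has $a_3>p_3(2w-\Lambda(1,1))$.

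Set $d_3=1-a_3$. By Lemma~\ref{lem:common}, $w$ is $(0,0,d_3)$-achievable. By~\eqref{eq:Lambda} and Theorem~\ref{thm:conv}, $\wl\ge w^\circ>w$. Finally, $1/p\le w^+\le w$, so $w^+=w$ when $w=1/p$.
\end{proof}

\subsection{Operational Significance of Theorems~\ref{thm:conv} and~\ref{thm:nonlin}}

Under~\eqref{eq:cond}, a linear code can attain $w^+$ if and only if $w^\circ\le w^+$. When this test fails, no refinement of queueing or chaining will close the gap. The size of the gap is nevertheless limited.

\begin{corollary}
For all erasure rates and demands, $\wl\le\frac54w^+$. No smaller constant has this property.
\end{corollary}

\begin{proof}
Let $u_i=r_i/p_{i3}\le w^+$. If $u_1u_2=0$, then $w^\circ\le w^+$. Otherwise $p_{123}\le p_{13}+p_{23}\le1/u_1+1/u_2$, so
\[
\Lambda(r_1,r_2)\le u_1+u_2-\frac{u_1u_2}{u_1+u_2}\le\frac32w^+ ,
\]
as the middle expression increases in each variable. Hence $w^\circ\le\frac54w^+$, and Theorem~\ref{thm:ach} applies. For $p_1=p_2=p$, $p_3=p^2$ and $(r_1,r_2,r_3)=(1,1,p)$, condition (ii) holds and $w^\circ/w^+\to5/4$ as $p\to0$.
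\end{proof}

Theorem~\ref{thm:nonlin} shows that the gap is at least partly an artifact of linearity. A repeated source bit is useless to a strong user who has already heard it. A second one in the vector $S\cdot\phi(\xi)$ also reveals $S$ again, but its position still tells the strong user something new about the seed. The gain from this construction is small, and we have not optimized it.

Two questions remain open. We have not proved the linear converse for channels that violate both conditions in~\eqref{eq:cond}. We also do not know the minimum latency over all codes in general when $w^\circ>w^+$.

\section{Numerical Examples}\label{sec:num}

The simulations of~\cite{TMK3} use $\epsilon_1=0.3$, $\epsilon_2=0.4$, $\epsilon_3\in[0.85,0.95]$ and $d_i=\epsilon_i^2$. For these values $\Lambda(r_1,r_2)\le1.3+1.4-1<1+\epsilon_3=w^+$. Theorem~\ref{thm:ach} thus proves that $w^+$ is achievable, as was observed there empirically.

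Other demands on the same channels behave differently. Let $r_i=p_i/p_1$, so that each user alone would need latency $w^+=10/7\approx1.429$. Condition (i) holds, and Theorem~\ref{thm:conv} gives the following values.
\begin{center}
\begin{tabular}{c|cccc}
$\epsilon_3$ & $0.7$ & $0.8$ & $0.9$ & $0.95$\\ \hline
$\wl$ & $1.429$ & $1.449$ & $1.508$ & $1.540$
\end{tabular}
\end{center}

\appendices

\section{Proof of Lemma~\ref{lem:common}}\label{app:common}

After an arbitrarily small increase in $w$ and in the $d_i$, we may assume that an actual base code satisfies $\ell<w$, $k_i<p_iw$ and $a_i\ge r_i$. A \emph{block} consists of $J$ independent runs of this code, padded with zeros to $\lceil wJn\rceil$ slots. We send $L$ blocks. Let $C_l$ be the concatenated common messages of block $l$. For $l\ge2$, we add the mask $\Gamma_lC_{l-1}$ to the input of block $l$, where the $\Gamma_l$ are independent uniformly random binary matrices. After the last block we send $C_L$ to all users by random linear combinations. This takes $O(J)$ slots, which is negligible when $L$ is large.

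User $i$ decodes backwards. Suppose that it knows $C_l$, and let $\tilde Y_l$ be what it would have received in block $l$ without the mask. For a small $\eta>0$ it forms two lists, with all probabilities conditioned on the erasures:
\begin{itemize}
\item the values of $C_{l-1}$ of probability at least $2^{-J(H(C\mid R^m)+\eta)}$;
\item the values of $\tilde Y_l$ whose probability given $C_l$ is at least $2^{-J(H(Y_i^m\mid C,R^m)+\eta)}$.
\end{itemize}
It then looks for a unique listed pair that explains its observation, and declares failure if there is no such unique pair.

By the law of large numbers, the true pair is listed with probability tending to one as $J\to\infty$. There are at most $2^{J(nk_i+2\eta)}$ listed pairs, and the lists formed from the true $C_l$ do not depend on $\Gamma_l$. A pair with the wrong $C_{l-1}$ explains the observation with probability $2^{-z}$, where $z=p_iwJn+o(J)$ is the number of slots heard. With the right $C_{l-1}$, only the true $\tilde Y_l$ does. Since $k_i<p_iw$, the user recovers $(C_{l-1},\tilde Y_l)$ with probability tending to one. The first block has no mask. Hence, for some fixed matrices, every user obtains all $(\tilde Y_l,C_l)$ with probability tending to one. It then outputs the source bits that these determine. After a failure it outputs only $\star$'s.

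It remains to rule out wrong outputs. For a linear base code the overall code is linear, and both conditional laws above are uniform on their supports. Each list is then either empty or the whole support, so a unique explanation is always correct. For a general base code, the transmitter uses the feedback to simulate the three decoders. It then repeats $\lceil\sqrt N\rceil$ times a bit that says whether all of them succeeded. A user who does not hear a confirmation outputs only $\star$'s. \qed

\section{Proof of Supporting Lemmas of Theorem~\ref{thm:conv}}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $V\subseteq V'$. The difference $\rho_V(K)-\rho_V(K\cap K')$ is the dimension of $\F^K$ modulo $V+\F^{K\cap K'}$. The difference $\rho_{V'}(K\cup K')-\rho_{V'}(K')$ is its dimension modulo the larger space $V'+\F^{K'}$. Therefore
\begin{equation}\label{eq:super}
F_V(K)-F_V(K\cap K')\le F_{V'}(K\cup K')-F_{V'}(K').
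\end{equation}
Taking $V'=V$ shows that, for any set $J$, the maximizers of $F_V$ among the supersets of $J$ are closed under union. Let $M_V(J)$ be the largest of them. If $J\subseteq J'$, then~\eqref{eq:super} with $K=M_V(J)$ and $K'=M_{V'}(J')$ has a nonnegative left side, so
\begin{equation}\label{eq:mono}
M_V(J)\subseteq M_{V'}(J').
\end{equation}

Put $B=M_V(\varnothing)$. For $j\notin B$, every set containing $j$ has value at most $\delta(V)-1$, and $B\cup\{j\}$ has at least this value. Thus $M_V(\{j\})$ has value $\delta(V)-1$, contains $B$, and contains every set of this value that contains $j$. Consequently $M_V(\{j'\})=M_V(\{j\})$ for all $j'\in M_V(\{j\})\setminus B$. The sets $M_V(\{j\})\setminus B$ therefore partition $\Omega\setminus B$. We take them as the components, and (a) follows. Part (b) follows from~\eqref{eq:mono}, since $M_{V'}(\{j\})=B(V')$ for $j\in B(V')$.
\end{proof}

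\begin{proof}[Proof of Lemma~\ref{lem:pad}]
By symmetry we take $i=1$. Let $Z_t=U_{1,t}+\F^{B_t}$. These spaces increase with $t$, and the projection onto $\F^{[N]}$ maps $Z_t$ onto $\mathcal L_{\{1,3\},t}+\F^{B_t\cap[N]}$. If slot $t$ is not stale for 1, this proves~\eqref{eq:new}. Suppose that it is stale. All of $V_{t-1}$ vanishes at the coordinate $(2,t)$, so deleting that coordinate from a set raises $F_{V_{t-1}}$. Hence $(2,t)\notin B_{t-1}$. All of $Z_{t-1}$ therefore vanishes at $(2,t)$, while $y_t$ does not. This proves~\eqref{eq:new}.

A user can output $S(j)$ only if $e_j$ is in the span of the $x_t$ that it has heard, since otherwise both values of $S(j)$ are consistent with its observation. Thus $A=\{j\in[N]:e_j\in\mathcal L_{\{3\},W}\}$ satisfies $\E|A|\ge r_3N$, and $\E\dim\mathcal L_{\{i,3\},W}\ge r_iN$. Let $\sigma_i$ be the expected number of slots that are stale for $i$.

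Let $D$ be the set of dummy coordinates that occur in the vectors $y_t$ heard by user 3. Then $\E|D|=p_3(\sigma_1+\sigma_2)$ and $\F^A\subseteq V_W+\F^D$. So $\rho_{V_W}(A\cup D)\le|D|$, which gives $\delta\ge|A|-|D|$ and
\begin{equation}\label{eq:p1}
\E\delta\ge r_3N-p_3(\sigma_1+\sigma_2).
\end{equation}

By~\eqref{eq:new}, $\dim Z_W$ equals $|D_1|+\rho_1$ plus the number of slots heard by $\{1,3\}$. Consider the kernel of the projection restricted to $Z_t$. It has dimension $|D_1|$ at $t=0$. It grows whenever $\{1,3\}$ hears a slot that is stale for 1, because $y_t$ then lies outside $Z_{t-1}$ but has the same projection as a vector of $Z_{t-1}$. Hence $\dim\mathcal L_{\{1,3\},W}$ is at most $\rho_1$ plus the number of slots heard by $\{1,3\}$ that are not stale for 1. Taking expectations, for both values of $i$ we have
\begin{equation}\label{eq:p2}
\E\rho_i\ge r_iN-p_{i3}(W-\sigma_i).
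\end{equation}
Multiplying~\eqref{eq:p2} by $\theta_i$ and adding both inequalities to~\eqref{eq:p1} gives~\eqref{eq:pad}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that user 3 hears slot $t$. Since $y_t\notin V_{t-1}$, the value $F(K)$ rises by two if $y_t\in V_{t-1}+\F^K$, and is unchanged otherwise. By~\eqref{eq:new}, a set whose value rises is not contained in $B_{t-1}$, so its old value is at most $\delta(V_{t-1})-1$. Lemma~\ref{lem:core}(a) now shows that the maximum rises by one if the slot is critical, and is unchanged if not. In the critical case $B_{t-1}\cup P$ is a new maximizer, so $P\subseteq B_t$. As $\delta(V_0)=0$, the first sentence of the lemma follows.

For $i\in\{1,2\}$, we define the \emph{private vectors} of user $i$, each with an \emph{anchor} coordinate. The vector $e_j$, $j\in D_i$, is private and is anchored at $j$. The vector $y_t$ is private if slot $t$ is critical and is heard by user $i$ but not by user 3. It is anchored at the coordinate labelled in that slot or, for a surplus slot, at the first coordinate of $P$. By Lemma~\ref{lem:core}(b), at every time $t$ from its creation onwards, a private vector anchored in $B_t$ lies in $V_t+\F^{B_t}$, and one anchored in a component $P$ lies in $V_t+\F^{B_t\cup P}$.

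For $K\subseteq\Omega$, consider the private vectors of user $i$ that exist at time $t$ and are anchored in $K$. Let $n_{i,t}(K)$ be their number minus their rank modulo $V_t+\F^{B_t}$. This quantity is nonnegative, nondecreasing in $t$, and superadditive over disjoint sets. Let $g'_t(K)$ count the slots up to time $t$ that contribute to $g'$ and have their anchor in $K$. We claim that every component $P$ of $V_t$ satisfies
\begin{equation}\label{eq:null}
n_{1,t}(P)+n_{2,t}(P)\ge g'_t(P).
\end{equation}

This is clear for $t=0$. Each component of $V_t$ is a union of components of $V_{t-1}$. For the induction step it is therefore enough to show that $n_{1,t-1}(P)+n_{2,t-1}(P)\ge g'_t(P)$ for each component $P$ of $V_{t-1}$. This is the induction hypothesis, unless slot $t$ is surplus with component $P$. In that case every coordinate of $P$ has a label, and none of these labels contains 3. So the two users together already have at least $|P|+g'_{t-1}(P)$ private vectors anchored in $P$. Their images lie in the quotient
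\[
(V_{t-1}+\F^{B_{t-1}\cup P})/(V_{t-1}+\F^{B_{t-1}}),
\]
which has dimension $(|P|+1)/2$ by Lemma~\ref{lem:core}(a). The image of $y_t$ lies there as well, and by~\eqref{eq:new} it is not spanned by the private vectors of either single user. Each of the two ranks is thus at most $(|P|-1)/2$. Hence $n_{1,t-1}(P)+n_{2,t-1}(P)\ge g'_{t-1}(P)+1\ge g'_t(P)$, which proves~\eqref{eq:null}.

By~\eqref{eq:new}, the vectors $e_j$, $j\in D_i$, and the $y_t$ heard by $\{i,3\}$ form a basis of $U_{i,W}$. The private vectors of user $i$ are therefore independent modulo $V_W$, and
\[
n_{i,W}(\Omega)\le\dim\bigl(U_{i,W}\cap(V_W+\F^B)\bigr)-\dim V_W=\rho-\rho_i .
\]
By superadditivity,
\[
s_i\ge\bigl(n_{i,W}(B)-m_i\bigr)+\sum_Pn_{i,W}(P),
\]
where the sum is over the components of $V_W$. The vectors anchored in $B$ have rank zero modulo $V_W+\F^B$. So $n_{i,W}(B)-m_i$ is the number of private vectors of user $i$ that come from surplus slots and are anchored in $B$. This shows that $s_i\ge0$. Summing over $i$ and using~\eqref{eq:null} gives $s_1+s_2\ge g'$.
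\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Fix $i$, and for $K\subseteq\Omega$ define
\[
\Phi_t(K)=|K|-\rho_{V_t}(K)+\theta_i\,\rho_{U_{i,t}}(K).
\]
Fix $K$ and condition on $R^{t-1}$. If $\{i,3\}$ does not hear slot $t$, or if $y_t\notin U_{i,t-1}+\F^K$, then $\Phi_t(K)=\Phi_{t-1}(K)$. Otherwise $\rho_{U_{i,t}}(K)=\rho_{U_{i,t-1}}(K)-1$ by~\eqref{eq:new}. The term $\rho_{V_t}(K)$ drops by at most one, and only if user 3 hears the slot. Given that $\{i,3\}$ hears it, this has probability $\theta_i$. Thus
\begin{equation}\label{eq:drift}
\E\bigl[\Phi_t(K)\bigm|R^{t-1},\ \{i,3\}\text{ hears slot }t\bigr]\le\Phi_{t-1}(K).
\end{equation}

Given $R^t$, form a random set $G$ as follows. It contains the labelled coordinates whose label meets $\{i,3\}$, and it contains each unlabelled coordinate independently with probability $\alpha_i$. Let $\Psi_t$ be the average of $\Phi_t(G)$ over $G$. Since $\Phi_0(K)=\theta_i|K\setminus D_i|$, we have $\Psi_0=\theta_i\alpha_iN=\pi N$.

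We show that $\Psi_t$ is a supermartingale. If no coordinate is due to be labelled in slot $t$, this follows from~\eqref{eq:drift}. Suppose that $j$ is due, and let $G'=G\setminus\{j\}$. The law of $G'$ is the same before and after the slot. If $R_t=\varnothing$, nothing changes. Given $R_t\ne\varnothing$, the set $\{i,3\}$ hears the slot with probability $\alpha_i$, and this is exactly the event that the new label puts $j$ in $G$. By~\eqref{eq:drift},
\[
\E[\Psi_t\mid R^{t-1},R_t\ne\varnothing]\le\E_{G'}\bigl[\alpha_i\Phi_{t-1}(G'\cup\{j\})+(1-\alpha_i)\Phi_{t-1}(G')\bigr]=\Psi_{t-1}.
\]
Hence $\E\Psi_W\le\pi N$.

Finally, because $V_W\subseteq U_{i,W}$, adding one coordinate to $K$ raises $\Phi_W(K)$ by $0$, $\theta_i$ or $1$. Therefore
\[
\Phi_W(G)\ge\Phi_W(G\cap B)\ge\Phi_W(B)-|B\setminus G|=|B\cap G|-\rho+\theta_i\rho_i .
\]
By Lemma~\ref{lem:count}, the average of $|B\cap G|$ over $G$ is $h+m_i+\alpha_ib$. This completes the proof.
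\end{proof}

\end{document}
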